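\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Sym}{\mathrm{Sym}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title[Algebraic independence of Dirichlet eigenfunctions]{The Dirichlet eigenfunctions of a simple polygon are algebraically independent unless the polygon is crystallographic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the polynomial relations between the Dirichlet eigenfunctions of a given Euclidean domain. On a simple polygon, an eigenbasis is algebraically independent if and only if the reflections in the sides generate a non-discrete group. Moreover, each eigenfunction of a simple polygon either is a finite sum of plane waves or solves no algebraic differential equation beyond the consequences of the eigenvalue equation. In every dimension $d\ge2$, eigenfunctions with distinct eigenvalues are algebraically independent as soon as one smooth piece of the boundary solves no algebraic differential equation. In the plane, one nowhere analytic Lipschitz arc is enough. The proofs rest on a local theorem which reduces nonlinear relations between solutions of Helmholtz equations to linear ones. As an application, we determine the simple polygons that have an orthonormal eigenbasis with linearly dependent squares.
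\end{abstract}

\maketitle

\section*{Introduction}

A genericity theorem describes most domains, but it does not decide whether a given domain is one of them. This is a serious limitation in spectral theory, because the few domains whose eigenfunctions can be computed are atypical.

The rectangle illustrates the point. Its Dirichlet eigenfunctions $\phi_{jk}=\sin(jx/a)\sin(ky/b)$ satisfy many identities, such as $\phi_{11}\phi_{22}=\phi_{12}\phi_{21}$. One expects the modes of a regular pentagon to satisfy none, and to have no closed form. Perturbing the pentagon cannot prove either statement.

Identities of this kind matter in control theory, where products of eigenfunctions measure the effect of a damping or of a potential on the modes. Following a conjecture of H\'ebrard and Henrot \cite{HH}, Privat and Sigalotti \cite{PS} proved that the squared eigenfunctions of a generic domain are linearly independent. They asked whether this is always so, and recalled a counterexample of Mahar and Willner \cite{MW} for Sturm--Liouville operators. Recently F\"urst, Hekkelman and Leimbach \cite{FHL} obtained the algebraic independence of the nonconstant eigenfunctions for a generic metric on a closed manifold. As for closed forms, McCartin \cite{McC} determined the polygons with trigonometric eigenfunctions. The rectangle and the three classical triangles have also been characterized by the regularity of their eigenfunctions up to the boundary \cite{RB,Wh}. Regularity alone does not rule out a closed form, as the Bessel modes of a circular sector show.

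This paper proves algebraic independence for individual domains. By a \emph{polygon} we mean the interior of a simple closed polygonal curve, convex or not. We call it \emph{crystallographic} if the reflections in its sides generate a discrete group. It is then a union of cells of the reflection tiling by a rectangle, an equilateral triangle, a half-equilateral triangle or a right isosceles triangle. We obtain the following results.
\begin{itemize}
\item An eigenbasis of a polygon is algebraically independent if and only if the polygon is not crystallographic. No assumption is made on multiplicities (Theorem~\ref{polygon} and Corollary~\ref{class}).
\item An eigenfunction of a polygon that is not a finite sum of plane waves solves no algebraic differential equation other than the consequences of $\Delta\phi+\lambda\phi=0$ (Theorem~\ref{polygon}). In particular, it has no finite expression in elementary, Bessel, hypergeometric, Mathieu or elliptic functions.
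\item In any dimension $d\geq 2$, eigenfunctions with pairwise distinct eigenvalues are algebraically independent if one piece of the boundary is the graph of a smooth function that solves no algebraic differential equation. For $d=2$, a nowhere analytic Lipschitz graph suffices. The rest of the boundary is arbitrary (Theorem~\ref{boundary}).
\end{itemize}
We do not treat all domains. Polygons with holes, polyhedra and smooth algebraic boundaries, for instance, are not covered, and the last statement says nothing about relations inside a multiple eigenspace.

The technique leaves the domain fixed and linearizes the supposed relation. Along a complex characteristic line, the coefficients of the linearized relations obey transport equations, which force them to be rational functions. Relations with rational coefficients cannot mix different eigenvalues. This gives a local statement, Theorem~\ref{main}, which is modeled on the Kolchin--Ostrowski theorem on primitives \cite{Ko} (compare \cite[Proposition~9]{RS} for iterated integrals). Linearization by K\"ahler differentials goes back to Johnson \cite{Jo1} and Ax \cite{Ax}. On polygons we combine Theorem~\ref{main} with separation of variables, either at a corner or along a periodic billiard trajectory. In the second case we adapt an idea of Ostrowski \cite{Os}: the exponents of a Dirichlet series that solves an algebraic differential equation span a finite-dimensional space over $\Q$.

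As an application we settle the question of Privat and Sigalotti for polygons. Some orthonormal eigenbasis has linearly dependent squares exactly when the polygon is crystallographic and its cell is not a rectangle with irrational squared aspect ratio (Theorem~\ref{squares}).

Section~\ref{theory} contains the abstract result and its consequences for eigenfunctions. Section~\ref{applications} deals with squares and with control problems.

\section{Algebraic independence by linearization}\label{theory}

\subsection{Notations and abstract independence result}

Throughout, $d\ge2$, and a domain is a bounded connected open set $\Omega\subset\R^d$. An eigenfunction is a nonzero real solution $\phi\in H^1_0(\Omega)$ of $\Delta\phi+\lambda\phi=0$. It is bounded and real analytic in $\Omega$, so that algebraic relations can be tested on germs. We denote by $E_\lambda$ the eigenspace.

Let $K$ be the field of germs of meromorphic functions at a point of $\C^d$. For $f\in K$, let $t_f(n)$ be the transcendence degree over $\C(x)$ of the field generated by the $\partial^\beta f$ with $|\beta|\le n$. We say that $f$ is \emph{special} if
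$$t_f(n)=O(n^{d-2}).$$
This notion is invariant under affine changes of coordinates. The special functions form a subfield $\Sp$ of $K$, which contains $\C(x)$ and is stable under differentiation. For $d=2$ they are the functions that solve an algebraic ordinary differential equation in each variable. They include all finite compositions of the classical functions listed in the introduction.

Let $\D=K[\partial_1,\dots,\partial_d]$ be the ring of linear differential operators, and let $\D_n$ consist of those of order at most $n$. An element $m$ of a left $\D$-module is \emph{small} if $\dim_K\D_nm=O(n^{d-2})$. The small elements form a submodule, and a module is called small if all its elements are. By the additivity of Hilbert polynomials \cite{Jo2}, an extension of a small module by a small module is small.

Let $\K$ be the space of K\"ahler differentials of $K$ over $\C(x)$, with universal derivation $\delta:K\to\K$. Recall that elements of $K$ are algebraically independent over $\C(x)$ if and only if their differentials are linearly independent over $K$. Recall also that $\K$ is a $\D$-module in which $\partial_i\delta f=\delta\partial_if$ (see \cite{Jo1}). Let $\K_0$ be its submodule of small elements. Then $f$ is special if and only if $\delta f\in\K_0$, and $\K/\K_0$ has no nonzero small element.

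For $\lambda\in\C\setminus\{0\}$ we set
$$V_\lambda=\C[\xi]/(\xi\cdot\xi+\lambda),\qquad M_\lambda=\D/\D(\Delta+\lambda)=K\otimes_\C V_\lambda,$$
so that $\partial_i(a\otimes p)=\partial_ia\otimes p+a\otimes\xi_ip$. \emph{Null coordinates} are complex linear coordinates $(z,w,y)\in\C\times\C\times\C^{d-2}$ in which
$$\Delta=\partial_z\partial_w+\Delta_y.$$
Any nonzero isotropic vector can be taken as $\partial_w$.

The following lemma is the counterpart of the almost simplicity of the heat equation (see \cite[Example~2.10]{CS}).

\begin{lemma}\label{critical}
The quotient of $M_\lambda$ by any nonzero submodule is small.
\end{lemma}
\begin{proof}
Let $M^n$ be the image of $\D_n$ in $M_\lambda$. Its dimension $h(n)$ is a polynomial of degree $d-1$ for large $n$. Take $m\in M^a\setminus M^{a-1}$. It suffices to show that
$$\dim_K(\D m\cap M^n)\ge h(n-a).$$
If $d\ge3$, this holds because the associated graded module $K[\xi]/(\xi\cdot\xi)$ is an integral domain.

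If $d=2$, then $h(n)=2n+1$, and $V_\lambda=\C[\xi_z,\xi_z^{-1}]$ with $\xi_w=-\lambda/\xi_z$. The operator $\partial_z$ raises the top degree in $\xi_z$ by one and does not lower the bottom degree. The operator $\partial_w$ lowers the bottom degree by one and does not raise the top degree. Hence $m$ and the elements $\partial_z^jm$, $\partial_w^jm$ with $1\le j\le n-a$ are linearly independent.
\end{proof}

Fix nonzero numbers $\lambda_1,\dots,\lambda_N$, not necessarily distinct. Put $V=\bigoplus_kV_{\lambda_k}$ and $M=K\otimes V=\bigoplus_kM_{\lambda_k}$, and let $e_k$ be the generator of the $k$-th summand.

A $K$-subspace $R\subset M$ is \emph{defined over} a field $F$, with $\C\subset F\subset K$, if it is spanned by $R\cap(F\otimes V)$. There is a smallest such field. Indeed, take a basis of $V$ and extract from it a basis of $M/R$. Then $R$ is defined over $F$ exactly when the coordinates in $M/R$ of the remaining basis vectors lie in $F$.

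\begin{prop}\label{rational}
Let $R$ be a $\D$-submodule of $M$ such that $M/R$ has no nonzero small element. Then $R$ is defined over $\C(x)$.
\end{prop}
\begin{proof}
Fix null coordinates. Let $C=\{f\in K\mid\partial_wf=0\}$ and $F=C(w)$. We shall first prove that $R$ is defined over $F$.

The rings $K[\partial_y]$ and $\D'=K[\partial_y,\partial_z]$ are Ore domains. Let $\Y$ and $\F$ be their skew fields of fractions, with $\Y=K$ if $d=2$. Then $\F$ is contained in the skew field $\E=\Y((\partial_z^{-1}))$ of formal pseudodifferential operators. A dot will denote the derivation of these rings obtained by differentiating the coefficients with respect to $w$. Set
$$H_k=-(\lambda_k+\Delta_y)\partial_z^{-1}.$$
The substitution $(\xi_z,\xi_y,\xi_w)\mapsto(\partial_z,\partial_y,H_k)$ is a $\D'$-linear embedding of $M_{\lambda_k}$ in $\E$. In particular, $M$ has no $\D'$-torsion.

\emph{Step 1: the module $\bar M=M/R$ has no $\D'$-torsion.} Choose a maximal set of indices $I$ such that $M_I=\bigoplus_{l\in I}M_{\lambda_l}$ injects into $\bar M$. For every $k$, the map $M_{\lambda_k}\to\bar M/M_I$ has a nonzero kernel. By Lemma~\ref{critical}, $\bar M/M_I$ is small.

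The $\D'$-torsion $T$ of $\bar M$ is a $\D$-submodule, since $qm=0$ implies $q\,\partial_wm=-\dot qm$. As $T\cap M_I=0$, it embeds in $\bar M/M_I$. Thus $T$ is small, and so $T=0$.

\emph{Step 2: the transport equation.} Small elements are $\D'$-torsion, because $\D'$ involves $d-1$ derivations. Moreover, each $M_{\lambda_l}$ has rank one over $\D'$. Hence
$$\bar M\subset\F\otimes_{\D'}\bar M=\bigoplus_{l\in I}\F e_l .$$
In this space write $e_k=\sum_{l\in I}A_{kl}e_l$. The action of $\partial_w$ extends to it by the rule $\partial_w(Am)=\dot Am+A\,\partial_wm$, and $\partial_we_k=H_ke_k$. Therefore
\begin{equation}\label{transport}
\dot A_{kl}=H_kA_{kl}-A_{kl}H_l .
\end{equation}
Expand $A_{kl}=\sum_{j\ge0}a_j\partial_z^{s-j}$ with $a_j\in\Y$. The $H_k$ have constant coefficients and order $-1$ in $\partial_z$. By \eqref{transport}, applying the dot $j+1$ times to $A_{kl}$ gives an operator of order at most $s-j-1$. So $j+1$ dots annihilate $a_j$. Since $\dot w=1$, it follows that $a_j$ is a polynomial in $w$ whose coefficients $c\in\Y$ satisfy $\dot c=0$.

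Such a $c$ is a quotient of elements of $C[\partial_y]$. Indeed, among the nonzero $q\in K[\partial_y]$ with $qc\in K[\partial_y]$, take one with the fewest monomials, and normalize one of its coefficients to be $1$. Then $\dot qc\in K[\partial_y]$, so $\dot q=0$ by minimality. Thus $q$ and $qc$ belong to $C[\partial_y]$.

We have proved that every $A_{kl}$ lies in the subring $\E_0=\Y_0((\partial_z^{-1}))$, where $\Y_0$ is the skew field of fractions of $F[\partial_y]$.

\emph{Step 3: descent.} The map $M\to\bar M\subset\E^I$ is $K$-linear and has kernel $R$. By Step~2 it sends $F\otimes V$ into $\E_0^I$.

Let $f_1,\dots,f_n\in K$ be linearly independent over $F$, and suppose that $\sum f_iB_i=0$ with $B_i\in\E_0$. Then all the $B_i$ vanish. To see this, compare the coefficients of each power of $\partial_z$, clear denominators on the right, and compare the coefficients of each monomial in $\partial_y$.

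Any $m\in R$ can be written as $\sum f_im_i$ with such $f_i$ and with $m_i\in F\otimes V$. By the preceding remark each $m_i$ lies in $R$. Hence $R$ is defined over $F$.

\emph{Step 4: conclusion.} Choose a basis of $\C^d$ made of isotropic vectors, and take each of them in turn as $\partial_w$. An element of the smallest field of definition of $R$ is then rational in each of the corresponding coordinates separately. By Hurwitz's theorem, a holomorphic function on a polydisc that is separately rational is rational \cite[Chapter~IX]{BM}. So this field is contained in $\C(x)$.
\end{proof}

We can now prove the abstract result. It involves no boundary condition.

\begin{theorem}\label{main}
Let $u_1,\dots,u_N\in K$ satisfy $\Delta u_k+\lambda_ku_k=0$ with $\lambda_k\in\C\setminus\{0\}$. Assume that they are algebraically dependent over $\Sp$. Then there exist a number $\lambda$ and polynomials $r_k\in\C[x]$, indexed by the $k$ with $\lambda_k=\lambda$ and not all zero, such that
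$$\sum_{k:\ \lambda_k=\lambda}r_ku_k\in\Sp .$$
\end{theorem}
\begin{proof}
Let $R$ be the kernel of the $\D$-linear map $M\to\K/\K_0$ that sends $e_k$ to the class of $\delta u_k$. By Proposition~\ref{rational}, $R$ is defined over $\C(x)$.

Take a nonzero polynomial $P$ over $\Sp$, of minimal degree, with $P(u_1,\dots,u_N)=0$. By minimality, the values $p_k$ of its partial derivatives at $(u_1,\dots,u_N)$ are not all zero. Applying $\delta$ gives $\sum p_k\,\delta u_k\in\K_0$, that is, $\sum p_ke_k\in R$. Expand the $p_k$ in a basis of $K$ over $\C(x)$ and clear denominators. This yields a nonzero element $m=\sum r_ke_k$ of $R$ with $r_k\in\C[x]$.

On $\C[x]\otimes V_\lambda$, the operator $\Delta+\lambda$ acts as $\Delta_x+2\xi\cdot\nabla_x$, which lowers the degree in $x$. Hence $m_\lambda=\sum_{\lambda_k=\lambda}r_ke_k$ is annihilated by a power of $\Delta+\lambda$. By the Chinese remainder theorem, each $m_\lambda$ is the image of $m$ under a polynomial in $\Delta$, and so belongs to $R$. Choose $\lambda$ with $m_\lambda\neq0$. Then $\delta(\sum_{\lambda_k=\lambda}r_ku_k)\in\K_0$, as required.
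\end{proof}

The Helmholtz equation expresses all the derivatives of a solution in terms of the $\partial^\beta u$ with $\beta_d\le1$. The next corollary says that non-special solutions with distinct eigenvalues satisfy no further relation.

\begin{cor}\label{distinct}
Let $u_1,\dots,u_N\in K\setminus\Sp$ satisfy $\Delta u_k+\lambda_ku_k=0$, where the $\lambda_k$ are nonzero and pairwise distinct. Then the functions $\partial^\beta u_k$, with $1\le k\le N$ and $\beta_d\le1$, are algebraically independent over $\Sp$.
\end{cor}
\begin{proof}
Suppose not, and apply Theorem~\ref{main} to finitely many of these functions. We get $Pu_k\in\Sp$ for some $k$ and some nonzero operator $P=\sum_{\beta_d\le1}r_\beta\partial^\beta$ with polynomial coefficients. The class of $P$ is a nonzero element of the kernel of $M_{\lambda_k}\to\K/\K_0$. By Lemma~\ref{critical} the image of this map is small, hence zero. So $u_k\in\Sp$, a contradiction.
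\end{proof}

\subsection{Consequences for domains with a transcendental piece of boundary}

\begin{theorem}\label{boundary}
Assume that, in some open box, the domain $\Omega\subset\R^d$ is the region above the graph $x_d=\gamma(x')$, $x'\in U$. Assume that one of the following conditions holds:
\begin{enumerate}
\item[(a)] $\gamma$ is $\mathcal C^\infty$ and the functions $\partial^\beta\gamma$, $|\beta|\geq 0$, are algebraically independent over $\C$;
\item[(b)] $d=2$, and $\gamma$ is Lipschitz and is not real analytic on any interval.
\end{enumerate}
Then no eigenfunction of $\Omega$ is special. Consequently, eigenfunctions with pairwise distinct eigenvalues, together with their derivatives $\partial^\beta$ with $\beta_d\le1$, are algebraically independent over $\Sp$.
\end{theorem}
\begin{proof}
By Corollary~\ref{distinct}, only the first assertion needs proof. Suppose that $\phi\in E_\lambda$ is a special eigenfunction.

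(a) The function $\phi$ is smooth up to the graph. The points of the graph where $\partial_d\phi\ne0$ are dense in it. Otherwise $\phi$ and $\nabla\phi$ would vanish on an open piece, and the extension of $\phi$ by zero would be an analytic solution near that piece.

For $i<d$ let $X_i=\partial_i-(\partial_i\phi/\partial_d\phi)\,\partial_d$. The $\binom{n+d-1}{d-1}$ functions $X^\beta x_d$ with $|\beta|\le n$ lie in a field of transcendence degree $d+t_\phi(n)=O(n^{d-2})$ over $\C$. For large $n$ they therefore satisfy a nontrivial polynomial relation with constant coefficients. At the points of the graph where $\partial_d\phi\ne0$, the $X_i$ are tangent to the graph and $X^\beta x_d=\partial^\beta\gamma$. By continuity the $\partial^\beta\gamma$ satisfy the same relation on $U$, a contradiction.

(b) Put the origin in $\Omega$, slightly above a point of the graph. The rays close to the downward vertical reach the graph along an open arc $\Gamma$. Let $O$ be the star-shaped open set formed by these segments and a small disc around the origin.

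We use the Vekua transforms \cite{MHP}. These are two operators
$$T_ig(x)=g(x)+|x|^2\int_0^1k_i(|x|^2,t)\,g(tx)\,dt,\qquad i=1,2,$$
with real entire kernels $k_i$. On a planar open set star-shaped about the origin, $T_1$ maps the harmonic functions bijectively onto the solutions of $\Delta u+\lambda u=0$, and $T_2$ is its inverse. Thus $T_2\phi$ is bounded and harmonic on $O$. Write it as $f+\bar f$, with $f$ holomorphic in $z=x_1+ix_2$. Near a point of $\Gamma$, if $\rho$ denotes the distance to $\Gamma$, we have $f'=O(1/\rho)$ and so $f=O(|\log\rho|)$. Hence all the iterated primitives of $f$ are continuous up to $\Gamma$.

Near the origin write $\phi=\Phi(z,\bar z)$ with $\Phi(z,w)$ holomorphic, and set $f_n(z)=\partial_w^n\Phi(z,0)$. Since $|x|^2=zw$, the difference $f_0-f$ is constant. The equation gives $f_{n+1}'=-\lambda f_n/4$. So for $n\ge1$ the function $f_n$ is holomorphic on $O$ and continuous up to $\Gamma$.

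The derivatives of $\phi$ generate a field of finite transcendence degree $e$ over $\C$. Hence $f_1,\dots,f_{e+1}$ are algebraically dependent over $\C$. In other words, $g=f_{e+1}$ solves a nontrivial equation
$$Q(g,g',\dots,g^{(a)})=0,\qquad a\le e,$$
all of whose arguments are continuous up to $\Gamma$. Choose $a$ minimal, and then $Q$ of minimal degree in its last variable.

We claim that $g$ extends holomorphically across some point $z_1\in\Gamma$. If $a=0$, then $g$ is constant. If $a\geq1$, evaluate along $g$ the derivative of $Q$ in its last variable. By minimality this is a nonzero holomorphic function on $O$, continuous up to $\Gamma$. It cannot vanish identically on $\Gamma$, since its extension by zero would be holomorphic by Rad\'o's theorem. Let $z_1\in\Gamma$ be a point where it is nonzero. Near $z_1$ the equation can be solved holomorphically for $g^{(a)}$. Cauchy's theorem then gives a uniform radius of existence at the points of $O$ close to $z_1$, which proves the claim.

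It follows that $f$, and hence $\phi=T_1(f+\bar f)$, extends analytically to a neighborhood of the segment $[0,z_1]$. The extension vanishes on $\Gamma$ near $z_1$. Near $z_1$, the zero set of a nonzero analytic function of two variables consists of $z_1$ and finitely many analytic arcs. So $\gamma$ is analytic on some interval, a contradiction.
\end{proof}

Condition (a) can be checked at one point: it holds if the numbers $a_\beta=\partial^\beta\gamma(0)$ are algebraically independent over $\Q$. Indeed, suppose that $\gamma$ solves an equation $Q=0$. For some $n$, the $a_\beta$ with $|\beta|>n$ remain algebraically independent over the field generated by the other $a_\beta$ and the coefficients of $Q$. Then every polynomial with the same $n$-jet as $\gamma$ at $0$ solves $Q=0$. These polynomials have arbitrary jets at any other point, so $Q$ is the zero polynomial. By the Lindemann--Weierstrass theorem, an explicit example is $a_\beta=\exp(p_\beta^{-1/2})$, where the $p_\beta$ are distinct primes.

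\subsection{Consequences for polygons}

In this subsection $d=2$ and the coordinates are denoted by $(x,y)$. A function is \emph{trigonometric} if it is a finite, possibly zero, linear combination of plane waves with real frequencies.

By Theorem~\ref{main}, we have to understand the special functions of the form
\begin{equation}\label{f}
f=\sum_\beta x^{\beta_1}y^{\beta_2}\,\psi_\beta,\qquad \Delta\psi_\beta+\lambda\psi_\beta=0,
\end{equation}
where the sum is finite, $\lambda>0$, and the $\psi_\beta$ are complex-valued. Let $f$ be special and let $X$ be a polynomial vector field. Then there is a nontrivial relation
\begin{equation}\label{Q}
Q(f,Xf,\dots,X^af)=0
\end{equation}
with constant coefficients. We take $Q$ of minimal degree, so that its linearization
\begin{equation}\label{L}
L=\sum_{i=0}^a(\partial_iQ)(f,Xf,\dots,X^af)\,X^i
\end{equation}
is a nonzero operator. In each of the next two lemmas, we split $f$ into pieces that produce independent solutions of $Lv=0$.

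\begin{lemma}\label{corner}
Let $\alpha>0$ be irrational. Assume that the $\psi_\beta$ are bounded solutions in a sector $0<r<r_1$, $0<\theta<\pi/\alpha$, and that they vanish on its two straight sides. If the function \eqref{f} is special, then each $\psi_\beta$ is a finite linear combination of the functions $J_{n\alpha}(\sqrt\lambda\,r)\sin n\alpha\theta$, $n\ge1$.
\end{lemma}
\begin{proof}
We may assume that $\lambda=1$. Separation of variables gives
$$f=\sum_{n\ge1}f_n,\qquad f_n=p_n(x,y)\,J_{n\alpha}(r)\sin n\alpha\theta .$$
Here $p_n$ is the polynomial whose coefficients are the $n$-th Fourier--Bessel coefficients of the $\psi_\beta$. Fix $r_0<r_1$. The coefficients of $J_{n\alpha}(r_0)\,p_n$ are bounded, and $J_\nu(r_0)\sim(r_0/2)^\nu/\Gamma(\nu+1)$ as $\nu\to\infty$. Hence, for fixed $\theta$, the function $f$ and its derivatives in $\theta$ are double power series in $r$ and $r^\alpha$, absolutely convergent for $r<r_0$.

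Take $X=\partial_\theta$ and expand the left-hand side of \eqref{Q} as $\sum_{s\ge0}Q_s$, where $Q_s$ collects the products $J_{n_1\alpha}\cdots J_{n_k\alpha}$ with $n_1+\dots+n_k=s$. For fixed $\theta$, $Q_s$ is a polynomial in $r,J_\alpha,\dots,J_{s\alpha}$. It is also the product of $r^{s\alpha}$ and a power series in $r$. The exponents $s\alpha+j$ are pairwise distinct, so each $Q_s$ vanishes.

By a theorem of Siegel and Kolchin \cite{Ko}, Bessel functions $J_{\nu_1},\dots,J_{\nu_s}$ are algebraically independent over $\C(r)$ if $\nu_i-\frac12\notin\Z$ for all $i$ and $\nu_i\pm\nu_j\notin\Z$ for $i\ne j$. This applies to $\nu_n=n\alpha$. So each $Q_s$ is the zero polynomial, and \eqref{Q} remains true when one function $J_{n\alpha}$ is replaced by $(1+t)J_{n\alpha}$. This means that $f+tf_n$ solves \eqref{Q} for every $t$. Therefore $Lf_n=0$.

For $r$ outside a countable set, $L$ restricts to a nonzero ordinary differential operator in $\theta$, and $f_n(r,\cdot)\not\equiv0$ whenever $p_n\ne0$. These nonzero functions are linearly independent, because their frequencies lie in the disjoint sets $\pm n\alpha+\Z$. Hence only finitely many $p_n$ are nonzero.
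\end{proof}

\begin{lemma}\label{strip}
Assume that the $\psi_\beta$ are solutions on $\R\times(-h,h)$, $2\pi$-periodic in $x$, and that the function \eqref{f} is special. Let $h<H\le\infty$. Assume that, for $x$ in a set of positive measure, each $\psi_\beta(x,\cdot)$ has a real analytic extension to $(-H,H)$. Then each $\psi_\beta$ extends to a periodic solution on $\R\times(-H,H)$.
\end{lemma}
\begin{proof}
For $n\in\Z$ with $n^2>\lambda$, put $\kappa_n=\sqrt{n^2-\lambda}$. Each $\psi=\psi_\beta$ has a Fourier expansion
\begin{equation}\label{fourier}
\psi=\psi^0+\psi^++\psi^-,\qquad\psi^\pm=\sum_{n^2>\lambda}a_n^\pm\,e^{inx\pm\kappa_ny}.
\end{equation}
The finite sum $\psi^0$ contains the modes with $n^2\le\lambda$, and $a_n^\pm=O(e^{-h'|n|})$ for every $h'<h$. The function $f$ has a similar expansion, in which $a_n^\pm$ is replaced by the polynomial $p_n^\pm=\sum_\beta a_n^\pm(\psi_\beta)x^{\beta_1}y^{\beta_2}$.

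Let $F=\Q(\lambda)$. We put $n$ and $n'$ in the same \emph{class} if $F\kappa_n=F\kappa_{n'}$. Square roots of elements that are distinct in $F^*/F^{*2}$ are linearly independent over $F$. So the lines $F\kappa_n\subset\R$ attached to the different classes are in direct sum.

\emph{Step 1: the $p_n^\pm$ vanish outside finitely many classes.} Let $\mathcal A$ be the algebra of series
$$\sum_{j,\sigma}c_{j,\sigma}\,y^je^{\sigma y},\qquad\sum_{j,\sigma}|c_{j,\sigma}|<\infty,$$
in which the integer $j\ge0$ and the imaginary part of $\sigma\in\C$ take finitely many values. Such a series is determined by its sum on the imaginary axis. Indeed, for $y=iT$ the sum is a finite combination of distinct functions $T^je^{-bT}$, whose coefficients are absolutely convergent almost periodic series. If the sum vanishes, the coefficient of the dominant term tends to zero as $T\to+\infty$. All its Fourier--Bohr coefficients then vanish, and we conclude by induction.

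Given a class $\mathfrak c$, choose a $\Q$-linear map $\ell:\C\to\C$ that is the identity on the line attached to $\mathfrak c$, and is zero on the other lines and on $i\R$. Let $\vartheta_{\mathfrak c}$ multiply each $c_{j,\sigma}$ by $\ell(\sigma)$. Since $\ell$ is additive, $\vartheta_{\mathfrak c}$ satisfies the Leibniz rule on the subalgebra $\{g\in\mathcal A\mid\vartheta_{\mathfrak c}g\in\mathcal A\}$. For fixed real $x$, this subalgebra contains all the $\partial_y^if$, and $\vartheta_{\mathfrak c}\partial_y^if=\partial_y^i\vartheta_{\mathfrak c}f$.

Take $X=\partial_y$. The relation \eqref{Q} extends to $|\mathrm{Re}\,y|<h$, so it holds in $\mathcal A$. Applying $\vartheta_{\mathfrak c}$ to it, we find that $L$ annihilates
$$\vartheta_{\mathfrak c}f=\sum_{n\in\mathfrak c}\kappa_n\,e^{inx}\left(p_n^+e^{\kappa_ny}-p_n^-e^{-\kappa_ny}\right).$$
Note that $p_n^\pm e^{inx}+p_{-n}^\pm e^{-inx}$ vanishes identically only if both polynomials do. Hence, for $x$ outside a countable set, $L$ is a nonzero ordinary differential operator in $y$, and $\vartheta_{\mathfrak c}f(x,\cdot)\ne0$ for every class on which some $p_n^\pm$ is nonzero. These functions have disjoint sets of exponents, so they are linearly independent. There are therefore finitely many such classes.

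\emph{Step 2: each class has density zero in $\Z$.} If $\lambda$ is transcendental, the classes are the pairs $\{n,-n\}$. Otherwise let $p$ be the minimal polynomial of $\lambda$ over $\Q$. If $n$ is in the class of $n_0$, taking norms from $F$ to $\Q$ shows that $p(n_0^2)p(n^2)$ is a rational square. The polynomial $p(n_0^2)p(t^2)$ is nonconstant, and its roots are simple because $\lambda\ne0$. By Hilbert's irreducibility theorem, a polynomial that is not a square in $\Q[t]$ takes square values only on a set of integers of density zero \cite[Chapter~9]{La}.

\emph{Step 3: continuation.} We use Fabry's gap theorem for Dirichlet series \cite{Le}. It states that if $\inf_j(\sigma_{j+1}-\sigma_j)>0$ and $\sigma_j/j\to\infty$, and if $\sum b_je^{\sigma_jy}$ has a finite abscissa of convergence, then every point of the line of convergence is singular. By Steps~1 and~2, it applies to
$$\psi^+(x,y)=\sum_{n>\sqrt\lambda}\left(a_n^+e^{inx}+a_{-n}^+e^{-inx}\right)e^{\kappa_ny}.$$
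For $x$ in the given set, $\psi^+=\psi-\psi^0-\psi^-$ continues analytically along $[0,H)$. So the series converges for all $y<H$.

The Cantor--Lebesgue theorem \cite[Chapter~IX]{Zy} says that if $c_ne^{inx}+c_{-n}e^{-inx}\to0$ on a set of positive measure, then $c_{\pm n}\to0$. It gives $a_n^+e^{\kappa_ny}\to0$ as $|n|\to\infty$, for every $y<H$. The same argument applies to $\psi^-$. Thus \eqref{fourier} converges locally uniformly on $\R\times(-H,H)$.
\end{proof}

\begin{theorem}\label{polygon}
Let $\phi_1,\dots,\phi_N$ be eigenfunctions of a polygon $\Omega$, with eigenvalues that need not be distinct. Assume that, for each $\lambda$, no nontrivial linear combination of the $\phi_k$ belonging to $E_\lambda$ is trigonometric. Then $\phi_1,\dots,\phi_N$ are algebraically independent over $\Sp$.

Moreover, if an eigenfunction $\phi$ of $\Omega$ is not trigonometric, then the functions $\partial_x^j\phi$ and $\partial_x^j\partial_y\phi$, $j\ge0$, are algebraically independent over $\Sp$.
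\end{theorem}
\begin{proof}
The second assertion follows from the first, with $N=1$, and Corollary~\ref{distinct}. By Theorem~\ref{main}, the first reduces to the following claim: if the function \eqref{f} is special and all the $\psi_\beta$ lie in $E_\lambda\otimes\C$, then each $\psi=\psi_\beta$ is trigonometric.

Suppose first that some angle of $\Omega$ equals $\pi/\alpha$ with $\alpha$ irrational, and put the origin at that vertex. By Lemma~\ref{corner}, $\psi$ is a finite Fourier--Bessel sum near the vertex. Assume that $\psi\ne0$, and let $n$ be the lowest index in the sum. Choose a ray $\theta=\theta_0$, with $\sin n\alpha\theta_0\ne0$, that first meets $\partial\Omega$ transversally at an interior point of a side. The line containing this side bounds a closed half-plane $\Pi$ that does not contain the origin.

The finite sum continues analytically along the ray and to a neighborhood of $\Pi$. It vanishes on a piece of the side, so it is locally odd under the reflection $p\mapsto p^*$ in $\partial\Pi$. By analytic continuation, $\psi(p)=-\psi(p^*)$ for all $p$ on the segment from the origin to the side. Since $p^*$ stays in $\Pi$, the right-hand side is an analytic function of $r$ at $r=0$. The left-hand side is asymptotic to a nonzero multiple of $r^{n\alpha}$, and $n\alpha$ is not an integer. This contradiction shows that $\psi=0$.

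Suppose now that all the angles are rational multiples of $\pi$. By a theorem of Masur \cite{Ma}, such a polygon has a periodic billiard trajectory that avoids the vertices. Running through it twice if necessary, we may assume that it has an even number of bounces. Unfold $\Omega$ along it and extend the $\psi_\beta$ by odd reflection. After a similarity, they become solutions on a strip $\R\times(-h,h)$ that are $2\pi$-periodic in $x$.

The vertices have countably many images under the group generated by the reflections in the sides. So, for all but countably many $x$, the line $\{x\}\times\R$ is the unfolding of a billiard trajectory that never meets a vertex. Odd reflection extends $\psi_\beta(x,\cdot)$ analytically to this whole line, and the extension is bounded by $\sup_\Omega|\psi_\beta|$. By Lemma~\ref{strip} with $H=\infty$, $\psi$ extends to a periodic solution on $\R^2$, and this solution is bounded. Its Fourier coefficients are bounded solutions of $c''=(n^2-\lambda)c$ on $\R$. They vanish for $n^2>\lambda$ and are trigonometric for the other $n$. This proves the claim.
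\end{proof}

Let $G$ be the group generated by the reflections in the sides of $\Omega$. The following description of the trigonometric eigenfunctions is classical (see \cite{McC,RB}).

A trigonometric eigenfunction satisfies $\phi\circ g=\det(g)\,\phi$ on $\R^2$ for all $g\in G$, so it vanishes on all the mirrors of $G$. The mirrors therefore form a locally finite family. Their intersection points form a discrete $G$-invariant set that contains the vertices of $\Omega$, and so $G$ is discrete.

Conversely, let $G$ be discrete. Its mirrors cut the plane into congruent cells, which are bounded because $\Omega$ contains one of them. By \cite{Co}, the \emph{cell} is a rectangle, an equilateral triangle, a half-equilateral triangle or a right isosceles triangle. The eigenfunctions of the cell extend by odd reflection to lattice-periodic solutions, which are trigonometric. They are exactly the trigonometric eigenfunctions of $\Omega$.

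\begin{cor}\label{class}
Let $(\phi_n)$ be any orthonormal eigenbasis of a polygon $\Omega$. It is algebraically independent over $\C$ if and only if $\Omega$ is not crystallographic, and in that case it is algebraically independent over $\Sp$. The first eigenfunction is special if and only if $\Omega$ is a rectangle or one of the three triangles above.
\end{cor}
\begin{proof}
If $G$ is not discrete, there is no trigonometric eigenfunction and Theorem~\ref{polygon} applies. If $G$ is discrete, the trigonometric eigenfunctions are Laurent polynomials in two fixed exponentials. Three linearly independent ones are thus algebraically dependent. They are independent linear forms in finitely many $\phi_n$, so the basis is algebraically dependent.

If the first eigenfunction is special, then it is trigonometric. Since it has no zero in $\Omega$, no mirror meets $\Omega$, and $\Omega$ is a cell. The converse is clear.
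\end{proof}

The same method applies to the Bunimovich stadium.

\begin{cor}\label{stadium}
Every orthonormal eigenbasis of a stadium is algebraically independent over $\Sp$.
\end{cor}
\begin{proof}
Let the stadium be the rectangle $(0,\pi)\times(-h,h)$, $h>0$, capped by two half-discs. Suppose that \eqref{f} is special, with $\psi_\beta\in E_\lambda\otimes\C$. After odd reflection in the straight sides, Lemma~\ref{strip} applies for some $H>h$, with $x\in(\pi/4,3\pi/4)$. So $\psi_\beta$ is analytic near $(0,h)$. There it vanishes on the line $x=0$ and on a circle tangent to this line. If $\psi_\beta\ne0$, its lowest-order Taylor term is a nonzero harmonic polynomial divisible by $x^2$, which is impossible. Hence all the $\psi_\beta$ vanish, and Theorem~\ref{main} gives the result.
\end{proof}

\section{Applications to squared eigenfunctions and control theory}\label{applications}

\subsection{Squared eigenfunctions of a polygon}

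When the spectrum is not simple, the family of squares depends on the choice of the basis. The next theorem determines when every choice gives a free family.

\begin{theorem}\label{squares}
A polygon has an orthonormal eigenbasis whose squares are linearly dependent if and only if it is crystallographic and its cell is either a triangle or a rectangle with sides $a,b$ such that $a^2/b^2\in\Q$.
\end{theorem}
\begin{proof}
Consider the multiplication map
$$\mu:\bigoplus_\lambda\Sym^2E_\lambda\longrightarrow\mathcal C(\Omega).$$
Every real symmetric tensor is diagonal in some orthonormal basis. So a basis with dependent squares exists if and only if $\ker\mu\ne0$. By Corollary~\ref{class}, this requires the polygon to be crystallographic, which we now assume.

Let $T_\lambda\subset E_\lambda$ be the subspace of trigonometric functions, and choose a basis of a complement of each $T_\lambda$. By Theorem~\ref{polygon}, the union of these bases is algebraically independent over $\Sp$. Since $T_\lambda\subset\Sp$, it follows that $\ker\mu\subset\bigoplus_\lambda\Sym^2T_\lambda$.

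Suppose that the cell is a rectangle with $a^2/b^2\notin\Q$. Then $\dim T_\lambda\le1$ for all $\lambda$. The functions $\sin^2(j\pi x/a)\sin^2(k\pi y/b)$ are linearly independent, as in \cite{PS}. Hence $\ker\mu=0$.

In the other cases, the frequencies lie in a lattice on which $|\xi|^2$ is proportional to a positive definite integral binary form. The values of such a form have density zero in the integers \cite{Be}. So the number $\nu(\Lambda)$ of $\lambda\le\Lambda$ with $T_\lambda\ne0$ is $o(\Lambda)$. By Weyl's law for the cell, $\sum_{\lambda\le\Lambda}\dim T_\lambda\ge c\Lambda$ for some $c>0$ and all large $\Lambda$. The Cauchy--Schwarz inequality gives
$$\frac1\Lambda\sum_{\lambda\le\Lambda}\dim\Sym^2T_\lambda\ \ge\ \frac{c^2\Lambda}{2\nu(\Lambda)}\ \longrightarrow\ \infty .$$
On the other hand, $\mu$ sends these spaces into the span of the plane waves with lattice frequencies of length at most $2\sqrt\Lambda$. This span has dimension $O(\Lambda)$. Hence $\ker\mu\ne0$.
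\end{proof}

For example, the square, the regular hexagon and the L-shape made of three squares have such a basis. The regular pentagon has none, and neither has any triangle other than the three cells.

\subsection{Damped membranes and the Schr\"odinger equation}

The optimal damping problem of \cite{HH,PS} leads one to ask whether a nontrivial combination $\sum\alpha_k\phi_k^2$ can be constant on a set of positive measure. For the bilinear system
$$i\partial_t\psi=(-\Delta+u(t)W)\psi,$$
the transitions between modes are governed by the coupling coefficients $\int_\Omega W\phi_j\phi_k$. Algebraic independence answers the first question, and shows that a localized potential can realize any finite matrix of couplings.

\begin{prop}
Let $\phi_1,\dots,\phi_N$ be orthonormal eigenfunctions of $\Omega$. Assume either that $\Omega$ is a non-crystallographic polygon or a stadium, or that $\Omega$ satisfies the hypotheses of Theorem~\ref{boundary} and the $N$ eigenvalues are pairwise distinct. Let $\omega\subset\Omega$ have positive measure. Then no nonzero quadratic form in $\phi_1,\dots,\phi_N$ is constant on $\omega$. Moreover, for every real symmetric matrix $(b_{jk})$ there is a real $W\in L^\infty(\Omega)$, vanishing outside $\omega$, such that
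$$\int_\Omega W\phi_j\phi_k\,dx=b_{jk},\qquad1\le j,k\le N.$$
\end{prop}
\begin{proof}
By Corollary~\ref{class}, Corollary~\ref{stadium} or Theorem~\ref{boundary}, the functions $1$ and $\phi_j\phi_k$, $j\le k$, are linearly independent on $\Omega$. They are analytic, so they remain independent in $L^2(\omega)$. This proves the first assertion. It also shows that the Gram matrix of the products in $L^2(\omega)$ is invertible. We can therefore take for $W$ a suitable linear combination of the products, multiplied by the characteristic function of $\omega$.
\end{proof}

\end{document}
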